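# Targeting capacity, experimentation and reversals of long-run specialization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether a government that can promote more industries at a time ends up with better ones. The setting is the bandit model of industrial targeting of Klimenko (2004). Under the index rule used there, added capacity never removes an industry from the long-run pattern of specialization. Under the exactly optimal policy it can remove all of them. For every discount factor and every finite range of capacities, I construct an economy in which, with probability close to one, different capacities lead to disjoint sets of industries. Long-run welfare can approximate any positive profile across these capacities. The construction uses nearly tied indices and beta priors close to two-point distributions. A large lead gives limited protection. If one industry's return over its first spell of promotion is $R$ times the highest rival index, an optimal government with capacity $M$ never tries it with probability at most $M/R$. For each $M\ge2$, the order $1/R$ is attained in examples with a patient government.

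*JEL classification:* C44; D83; F13; O25

*Keywords:* Industrial targeting; State capacity; Bandits with multiple plays

## 1. Introduction

Governments that promote new industries can evaluate only a few projects at a time, and disappointing results are often blamed on this constraint. The natural remedy is a larger administration. A government that runs more trials should discover more, and whatever a small agency would have found, a larger one should find as well.

Klimenko (2004) provides a framework for examining this presumption. A government licenses firms in at most $M$ industries per period and learns about comparative advantage from their costs. Since the optimal policy is intractable when $M>1$, he studies the rule that selects the highest Gittins indices, and defends it as almost optimal. His long-run results concern that rule. He holds $M$ fixed, while noting that a government should be able to expand it (his footnote 14).

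In this paper, I show how far this description of the long run can be carried over to the optimal policy. Under the index rule the presumption is correct, since the long-run sets of industries are nested in $M$. Under the optimal policy it can fail completely. For any discount factor and any $\bar M\geq 2$, there is a single economy in which each increase of capacity from 1 to $\bar M$ replaces *every* industry, with probability close to one. A government with $M$ slots may specialize in exactly the $M$ best industries, while one with $M+1$ slots specializes in the $M+1$ worst. Both maximize discounted welfare under a correct prior.

This example has nearly tied indices, so I also ask how much protection a clear lead provides. Let $R$ be the ratio of the leading industry's return over its first spell of promotion to the highest rival index. For each fixed $M\ge2$, the worst-case probability that the leader is never tried, taken over economies and discount factors, is of exact order $1/R$. All the examples use Klimenko's welfare function and U-shaped beta priors, under which the first entrant is very informative.

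That optimal learning can stop at the wrong alternative is known from Rothschild (1974), Banks and Sundaram (1992) and Brezzi and Lai (2000). It is also known that the index theorem of Gittins and Jones (1974) fails with several plays. Pandelis and Teneketzis (1999) give a sufficient condition for it to survive. Bergemann and Välimäki (2001) show that it survives with infinitely many ex ante identical arms, but need not with finitely many. Ishikida and Varaiya (1994) and Glazebrook and Wilkinson (2000) establish forms of near-optimality for index-based policies. These multiple-play results concern payoffs at a given capacity. I know of no earlier result on how the set of arms retained by the optimal policy varies with capacity.

On the technical side, I use the prevailing-charge accounting of Weber (1992), the running minimum of the index (Mandelbaum, 1986), and the familiar scheduling principle that long jobs should start early to keep machines busy. The scheduling problem that arises is an adaptive relative of the unreliable-jobs problem of Agnetis et al. (2009). Graham (1969) showed that an additional machine can harm a priority rule. Here it is the priority rule that is monotone, and the optimal policy that is not.

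Section 2 sets out the model and Section 3 the two policies. Section 4 contains the main example, Section 5 the bounds for a leading industry, and Section 6 some open questions. All proofs are collected in Appendix A.

## 2. The basic model

There are $N$ industries, each with an unlimited supply of entrants. A firm in industry $i$ is a good match for local labor with unknown probability $p_i$. The $p_i$ have independent beta priors, and the match of each licensed firm is observed at the end of its period. If the posterior mean of $p_i$ is $x$, a license yields expected welfare

$$
W_i(x)=K_i[a_i(x)-1],\qquad a_i(x)=\frac{w^*\gamma_i^*}{w[x\gamma_i^{\rm low}+(1-x)\gamma_i^{\rm high}]}. \tag{1}
$$

This is Eq. (5) of Klimenko (2004). Here $K_i>0$ is the fixed cost, $w$ and $w^*$ are the home and foreign wages, the $\gamma$'s are cost parameters, and $a_i$ is the coefficient of comparative advantage. Thus $1/a_i$ can be any positive decreasing affine function on $[0,1]$, and $W_i$ is increasing and convex. As in the source, $W_i(0)<0<W_i(1)$. Negative welfare represents a subsidy. When fixed costs are equal, $W_i(p_i)$ ranks the industries by true comparative advantage.

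In each period $t=0,1,\dots$, the government licenses at most $M$ firms, all from different industries. Let $u_t$ be the sum of (1) over these firms. All probabilities are computed under the prior. To compare capacities, I draw each industry's entire sequence of matches in advance.

## 3. The government's targeting policy

An *optimal policy* maximizes $E\sum_t\beta^tu_t$, where $0<\beta<1$. The maximum is denoted by $V(M)$ and is nondecreasing in $M$.

Let $x_t$ be the posterior mean of $p_i$ after $t$ further licenses in industry $i$. The industry's Gittins index is

$$
\sup_{\tau\ge1}\frac{E\sum_{t<\tau}\beta^tW_i(x_t)}{E\sum_{t<\tau}\beta^t}, \tag{2}
$$

where $\tau$ ranges over stopping times. The *index rule* licenses the $M$ industries with the highest positive indices, or all those with positive indices if there are fewer. Ties are broken in a fixed order. The following benchmark uses only standard tools.

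**Proposition 1.** *(i) Under the index rule, almost surely, the licensed set is eventually a constant set $S(M)$, and $S(M)\subseteq S(M+1)$. Moreover, $u_t\to\sum_{i\in S(M)}W_i(p_i)$, and every term of this sum is positive.*

*(ii) Under any optimal policy, long-run welfare $\Lambda(M)=\lim_tEu_t$ exists and satisfies*

$$
\Lambda(M)\ge(1-\beta)V(M). \tag{3}
$$

The proof is in Appendix A.

Under the index rule, then, added capacity never lowers long-run welfare. For the optimal policy, the proposition gives only a lower bound that is nondecreasing in $M$. The next section shows that long-run welfare can move freely above this bound.

## 4. Capacity and the long-run pattern of specialization

**Proposition 2.** *Fix $\beta\in(0,1)$, an integer $\bar M\ge2$, numbers $\theta_1,\dots,\theta_{\bar M}>1$, and $\eta>0$. There is an economy with beta priors and a common fixed cost whose industries are divided into groups $G_1,\dots,G_{\bar M}$, with $|G_k|=k$, such that the following hold for every $M\le\bar M$ and every optimal policy.*

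*(i) With probability at least $1-\eta$, the government licenses exactly $G_M$ in every period, and $|W_i(p_i)-\theta_k|<\eta$ for all $k$ and all $i\in G_k$.*

*(ii) $|\Lambda(M)-M\theta_M|<\eta$ and $|(1-\beta)V(M)-M|<\eta$.*

*(iii) The discounted welfare of the index rule is within $\eta$ of $V(M)$. If $M\ge3$, then with probability at least $1-\eta$ the index rule never licenses any industry in $G_M$.*

The proof is in Appendix A.

The mechanism is a trade-off between a high index and the risk of idle capacity. Each industry is unsound with a small probability, about $\varepsilon$. Later groups have slightly lower indices but are slightly more reliable. A slot falls idle only after $N-M+1$ industries have failed, and in that event the government is better off if it started the sound industries first. Reliability therefore receives a weight of order $\varepsilon^{N-M+1}$. Each new slot multiplies this weight by about $1/\varepsilon$, and the index gaps are spaced so that the choice moves on by exactly one group.

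The choice among groups does not depend on the long-run payoffs $\theta_k$, because a higher payoff is offset by a larger subsidy to the first entrant. This has three consequences.

First, let $\theta_M$ be the largest of the payoffs and $\theta_{M+1}$ the smallest. With probability close to one, capacity $M$ yields specialization exactly according to comparative advantage, and capacity $M+1$ yields specialization in the worst industries available.

Second, rescaling the fixed cost rescales all welfare, so $(\Lambda(1),\dots,\Lambda(\bar M))$ can approximate any positive vector. No inequality $\Lambda(M+1)\ge c\Lambda(M)$ with $c>0$ holds in general, at any discount factor. Taking $\theta_M$ close to one shows that (3) cannot be improved by any constant factor. The larger government is not worse off by its own criterion, since it saves on the initial subsidies.

Third, part (iii) limits what can be inferred from near-optimality. The index rule can be almost optimal in value and still share no industry with the optimal policy in the long run. The two policies disagree about the first period, and each then keeps what it started with.

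## 5. The protection offered by a high index

Suppose that the initial index of industry 0, the *leader*, exceeds the highest initial index $\lambda>0$ of its rivals. Its *first spell* is the number $\tau\le\infty$ of licenses after which its index first falls to $\lambda$ or below. Its *lead* is

$$
R=\frac{E\sum_{t<\tau}\beta^tW_0(x_t)}{\lambda\,E\sum_{t<\tau}\beta^t}. \tag{4}
$$

By (2), the leader's index is at least $R\lambda$. The index rule licenses it at once, and so does an optimal government with one slot.

**Proposition 3.** *(i) If the leader has lead $R$, then under any optimal policy with capacity $M$ it is never licensed with probability at most $M/R$.*

*(ii) Let $M\ge2$, $R>1$ and*

$$
0<P<\max\left\{R^{-M/(M-1)},\ \frac1{60R}\right\}.
$$

*There are a discount factor and an economy with beta priors in which the lead exceeds $R$ and, under every optimal policy with capacity $M$, the leader is never licensed with probability greater than $P$. Moreover, $\Lambda(M)<(1-P)\Lambda(1)$.*

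The proof is in Appendix A.

For fixed $M\ge2$, the order $1/R$ is therefore exact. With eleven slots, an industry whose index is more than twice that of every rival can remain untried with probability above 0.46.

In these examples the government is patient and the leader is a long shot, whose trial will probably be over quickly. It is efficient to hold such a trial back until a slot would otherwise be empty. If the rivals succeed, that day never comes.

## 6. Conclusion

In Klimenko's model, the conclusion that greater capacity improves long-run specialization belongs to the index rule. Under the optimal policy, every additional slot can replace every industry, and the bound (3) is sharp. A lead of $R$ reduces the worst-case risk of being passed over only in proportion to $1/R$.

Two questions remain open. The examples rely on very informative first entrants, and I have not determined how large the reversals can be under uniform priors. Also, for large $M$ the lower bound in Proposition 3 approaches $1/R$ while the upper bound is $M/R$, so the dependence on capacity is not settled.

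## Appendix A

Write $h=\beta/(1-\beta)$. The model makes sense for arbitrary independent priors on $[0,1]$.

I use the following continuity property. Over a finite horizon, the value of a policy is a finite sum of terms, each the probability of a history times a discounted reward at that history. Each term depends continuously on finitely many prior moments, since it vanishes when the probability does. The remaining discounted tail is uniformly small. Hence indices, and the value of each action followed by optimal play, are continuous under weak convergence of the priors. They are also continuous in the parameters of (1).

**Proof of Proposition 1.** (I) Represent empty slots by $M+1$ dummy industries of constant index zero that win ties with real industries. An industry's *priority* is its index together with its place in the tie-breaking order. Its *record low* is the lowest priority it has had so far.

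I claim that the $M$ highest priorities and the $M$ highest record lows belong to the same industries, and that for every other industry the two coincide. This is true at date 0. Suppose it is true at date $t$, and let $c$ be the highest priority among the idle industries. After the period, a licensed industry either has priority and record low above $c$, or has a priority below $c$ that is a new record low. Industries of the first kind number at most $M$ and head both rankings. For all others, priority equals record low. The claim follows by induction.

Now run capacities $M$ and $M+1$ on the same sequences. Suppose that by date $t$ every real industry has had at least as many licenses under $M+1$ as under $M$. Consider an industry that has equal counts and is licensed at $t$ under $M$. Record lows are nonincreasing in the count, so under $M+1$ its competitors' record lows are no higher. It is therefore licensed under $M+1$ too. Thus the counts stay ordered at all dates.

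(II) If industry $i$ is licensed infinitely often, its index tends to $W_i(p_i)$, by posterior consistency and continuity. Otherwise its index is eventually constant. Almost surely, the numbers $W_i(p_i)$ differ from one another, from zero, and from the countably many values that an index can take. The ranking is therefore eventually constant. Together with (I), this proves (i).

(III) For a fixed policy, each term in the value has the form $\beta^t\mu W_i(\mu'/\mu)$, where $\mu$ and $\mu'$ are linear in the joint prior. Since $W_i$ is convex, the value is convex in the joint prior. Posteriors average to the prior, so the optimal continuation values $V_t$ satisfy $EV_{t+1}\ge EV_t$. They are bounded, and the Bellman equation gives

$$
Eu_t=EV_t-\beta EV_{t+1}\longrightarrow(1-\beta)\lim_t EV_t\ge(1-\beta)V(M).\qquad\square
$$

**Two-point economies.** The examples are first built with priors under which industry $i$ is *sound* ($p_i=1$) with probability $q_i$ and *unsound* ($p_i=0$) otherwise. Its first license, called its *test*, reveals its type. Given $g_i>\nu_i>0$, put

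$$
r_i=\nu_i-q_ih(g_i-\nu_i).
$$

Take a common fixed cost $K>\max_i\max\{0,-r_i\}$, and choose the affine function $1/a_i$ so that $W_i(q_i)=r_i$ and $W_i(1)=g_i$. We have $W_i(0)<0$ if $r_i\le0$. The same holds if $q_i$ is close enough to one, with $K$ and $g_i$ fixed and $g_i-\nu_i$ bounded away from zero, because

$$
\frac1{a_i(0)}=\frac1{a_i(1)}+\frac{1/a_i(q_i)-1/a_i(1)}{1-q_i}.
$$

The index of an untested industry is then $(r_i+q_ihg_i)/(1+q_ih)=\nu_i$.

The term $q_ih(g_i-\nu_i)$ in $r_i$ is the present value of a charge $g_i-\nu_i$ in every later period in which $i$ is known to be sound. Hence, from any state, discounted welfare equals a policy-independent constant plus

$$
\begin{aligned}
E\sum_t\beta^t\sum_i\Big[\,&\nu_i\mathbf 1\{i\text{ licensed, not known unsound}\}\\
&+W_i(0)\mathbf 1\{i\text{ licensed, known unsound}\}\\
&-(g_i-\nu_i)\mathbf 1\{i\text{ known sound, not licensed}\}\Big].
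\end{aligned}\tag{A.1}
$$

The constant is zero at the initial state.

Call a policy *loyal* if it always licenses all industries known to be sound and none known to be unsound. Call it *regular* if, in addition, it fills the remaining slots with untested industries as long as any are left. If $t_i\le\infty$ is the date of $i$'s test, a loyal policy has value

$$
\sum_i\nu_i(1+q_ih)E\beta^{t_i}, \tag{A.2}
$$

which does not involve the $g_i$.

List the industries in order of testing, using a fixed order within each period and putting those never tested last. Let $Y_n=1$ if the $n$th is unsound and $Y_n=0$ otherwise. Put $\Phi(n)=Y_1+\dots+Y_n$, and let $n_t$ be the number tested before date $t$. Under a loyal policy,

$$
n_0=0,\qquad n_{t+1}\le\min\{N,\ M+\Phi(n_t)\}, \tag{A.3}
$$

with equality if the policy is regular. In the regular case the discounted number of empty slots is

$$
L(Y)=\sum_t\beta^t\,[M+\Phi(n_t)-N]^+ .
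$$

Write $F=N-M+1$. Induction on (A.3) gives three facts.

(a) For a given list, no loyal policy tests any industry earlier than the regular one does.

(b) Lowering $\Phi$ pointwise cannot raise $L$. In particular, $L$ is nondecreasing in each $Y_n$, and exchanging an unsound entry with a later sound one cannot raise $L$.

(c) Let $2\le M<N$, and let the unsound positions be exactly $1$, $2$ and $M+2,\dots,N$. Then $\Phi(n_t)=\min\{t+1,F\}$ for $t\ge1$. Exchanging positions $1$ and $M+1$ changes this to $\min\{t,F\}$, and so lowers $L$ by $\beta^{F-1}$.

The first lemma transfers conclusions to beta priors.

**Lemma 1.** *Fix a two-point economy and a capacity. Replace each prior by the beta distribution with shape parameters $q_is$ and $(1-q_i)s$. Let $\mathcal C$ be the event that, from its first observation on, every industry's sequence of posterior means stays within $\delta$ of that observation, a good match counting as 1 and a bad match as 0. Then $\Pr(\mathcal C)\ge1-Ns/\delta$. If $\delta$ and $s$ are small enough, then on $\mathcal C$ every optimal action, at every date, is optimal in the two-point state in which each tested industry's type is its first observation.*

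**Proof.** After the first observation, the distance between the posterior mean and that observation is a nonnegative martingale starting below $s$. The maximal inequality gives the probability bound.

As $s\to0$, each beta prior converges weakly to its two-point prior. As $\delta\to0$, distributions on $[0,1]$ with mean within $\delta$ of an endpoint converge uniformly to the point mass there. The two-point economy has finitely many states and actions. By continuity, its strictly suboptimal actions remain suboptimal nearby. $\square$

The second lemma says that reliability is most valuable in the industries tested first, however the later tests are adapted to the history.

**Lemma 2.** *Let $N>M$, let every industry be unsound with probability $\varepsilon$, and fix a deterministic regular policy. Let $B_i$ indicate that $i$ is unsound, and put $C_i=\operatorname{Cov}(L,B_i)$. If $i$ is tested at date 0 and $j$ is not, then*

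$$
0\le C_j\le C_i\le \frac{M2^N\varepsilon^F}{1-\beta}.
$$

*If $M\ge2$, then also $C_i-C_j\ge\beta^{F-1}\varepsilon^F(1-\varepsilon)^{M-1}$.*

**Proof.** The $Y_n$ are independent with mean $\varepsilon$. Let $\mathcal F_t$ be the information at the start of period $t$, which determines both $n_t$ and $n_{t+1}$. Define

$$
d_t=E[L\,(Y_{n_t+1}-\varepsilon)\mid\mathcal F_t]
$$

if $n_t<N$, and $d_t=0$ otherwise. By (b), $d_t\ge0$. If $n_{t+1}<N$, then

$$
d_t-E[d_{t+1}\mid\mathcal F_t]=E[L\,(Y_{n_t+1}-Y_{n_{t+1}+1})\mid\mathcal F_t]\ge0 .
$$

The inequality follows from (b), by pairing each list with the equally likely list in which these two entries are exchanged. If $n_{t+1}=N$, then $d_{t+1}=0$. Thus $d_t$ is a nonnegative supermartingale.

Permuting the entries tested in one period leaves $L$ unchanged. Also, $L\mathbf 1\{t_j=\infty\}$ does not depend on $B_j$. Therefore $C_i=d_0$ and $C_j=E[d_{t_j};\,t_j<\infty]$. Since $t_j\ge1$, optional stopping gives $0\le C_j\le Ed_1$, and hence

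$$
C_i-C_j\ge d_0-Ed_1=E[L\,(Y_1-Y_{M+1})]\ge0 .
$$

For $M\ge2$, the pair of lists in (c) alone contributes $\beta^{F-1}\varepsilon^F(1-\varepsilon)^{M-1}$ to this expectation.

Finally, $C_i\le EL$. We have $L\le M/(1-\beta)$, and $L=0$ unless at least $F$ industries are unsound. This gives the upper bound. $\square$

**Proof of Proposition 2.** (I) Let $N=\bar M(\bar M+1)/2$, so that $N>\bar M$. Put $g_i=\theta_k$ for $i\in G_k$, and $K=1+h\max_k\theta_k$. Begin with $\nu_i=1$ and $q_i=1-\varepsilon$ for all $i$. For small $\varepsilon$ we have $W_i(0)<0$, and the rewards are bounded uniformly in $\varepsilon$.

Consider a state with at most $M$ industries known to be sound. Suppose first that there are enough untested industries to fill the other slots. The quantity (A.1) is at most $M/(1-\beta)$. An irregular action falls short of this ceiling by at least $\min\{1,\min_k\theta_k-1\}$. Regular play falls short only if one of the current tests fails, and so by at most $M^2\varepsilon/(1-\beta)$ in expectation.

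If there are too few untested industries, capacity never binds again. The only optimal action is then to license everything not known to be unsound.

Thus, for small $\varepsilon$, only regular actions are optimal at these states. Since there are finitely many states, this remains true after a sufficiently small perturbation.

(II) For $i\in G_k$, write $k(i)=k$ and perturb the parameters to

$$
1-q_i=\varepsilon-\xi k\,\varepsilon(1-\varepsilon),\qquad \nu_i=1+\xi y_k,\qquad y_k=-\sum_{l=1}^{k-1}\varepsilon^{N-l+1/2},
$$

where $\xi>0$. Let $T_i=(1+q_ih)E\beta^{t_i}$. By (A.1), a deterministic regular policy has value

$$
\frac M{1-\beta}-EL+\xi\sum_iy_{k(i)}T_i .
$$

At $\xi=0$ this is the same for all regular policies. There, the derivative of $EL$ with respect to $1-q_i$ is $C_i/[\varepsilon(1-\varepsilon)]$. The derivative of the value with respect to $\xi$ at zero is therefore

$$
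\sum_i\big[y_{k(i)}T_i+k(i)C_i\big],
$$

with $T_i$ and $C_i$ evaluated at $\xi=0$.

Suppose that the set tested at date 0 is not $G_M$. It then contains some $i\in G_k$ with $k\ne M$ and omits some $j\in G_M$. Exchange the names $i$ and $j$ throughout the policy. The derivative changes by

$$
D=(y_M-y_k)(T_i-T_j)+(M-k)(C_i-C_j).
$$

Since $t_i=0$ and $t_j\ge1$, we have $1-\beta\le T_i-T_j\le1/(1-\beta)$.

If $k>M$, then $y_M-y_k\ge\varepsilon^{F-1/2}$, and Lemma 2 gives

$$
D\ge(1-\beta)\varepsilon^{F-1/2}-\frac{\bar M^22^N\varepsilon^F}{1-\beta}.
$$

If $k<M$, then $M\ge2$ and $0<y_k-y_M\le\bar M\varepsilon^{F+1/2}$, and Lemma 2 gives

$$
D\ge\beta^{F-1}\varepsilon^F(1-\varepsilon)^{M-1}-\frac{\bar M\varepsilon^{F+1/2}}{1-\beta}.
$$

Both bounds are positive for all $M\le\bar M$ once $\varepsilon$ is small. There are finitely many deterministic regular policies. Hence, for small $\xi>0$, the unique optimal first action at each capacity $M$ is $G_M$. If all its members are sound, the unique optimal action thereafter is again $G_M$.

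(III) Pass to beta priors by Lemma 1, for all $M\le\bar M$ at once. Let $\mathcal E$ be the event that $\mathcal C$ occurs and every industry's first observation is a good match. Then $\Pr(\mathcal E)\ge1-N\varepsilon-Ns/\delta$.

On $\mathcal E$, every optimal policy licenses $G_M$ forever. Moreover, every $p_i$ is at least $1-\delta$, almost surely, because it is the limit of the posterior means. Choose $\varepsilon$, $\xi$, $\delta$ and $s$ small, in that order. This proves (i).

On $\mathcal E$, welfare in every period after the first is close to $M\theta_M$. Discounted welfare is close to $\sum_{i\in G_M}(r_i+hg_i)$, and each summand is close to $1+h=1/(1-\beta)$. Rewards off $\mathcal E$ are uniformly bounded. This proves (ii).

For small $s$, the initial indices are close to one and decrease strictly from group to group. On $\mathcal E$, a tested industry always has index at least $W_i(1-\delta)$, which exceeds every initial index. The index rule therefore keeps its initial set forever, and the same calculation shows that its discounted welfare is close to $M/(1-\beta)$. If $M\ge3$, the groups $G_1,\dots,G_{M-1}$ contain at least $M$ industries, so this initial set is disjoint from $G_M$. This proves (iii). $\square$

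**Proof of Proposition 3.** (I) Let $\rho$ be a bounded reward function of one industry's own history. Let $U\ge0$ be a bounded function of that history satisfying $U\ge\rho+\beta EU'$, where $U'$ is its value after one more license. Under any policy, accumulated discounted $\rho$ plus the current discounted $U$ is a supermartingale. If the industry is first licensed at date $\sigma$, its expected discounted $\rho$ is therefore at most $E\beta^\sigma$ times the initial value of $U$.

I apply this observation twice. First take $\rho=W_i-\lambda$, and let $U$ be the value of optimally stopping this reward stream. Then $U=0$ wherever the index is at most $\lambda$. Consequently, an economy in which all indices are at most $\lambda$ has value at most $M\lambda/(1-\beta)$.

Next let $\rho$ be the leader's welfare during its first spell, and zero afterwards. Let $U$ be the expected discounted welfare from completing the spell without interruption. It is nonnegative, because continuing until the index falls to $\lambda$ is optimal when each license is charged $\lambda$. Put $T=E\sum_{t<\tau}\beta^t$, so that initially $U=R\lambda T$. If an optimal policy first licenses the leader at $\sigma$, it earns at most $R\lambda T\,E\beta^\sigma$ from the spell.

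Let $\widetilde V$ be the value of the economy in which the rivals are untouched and the leader has completed its spell. If $\tau=\infty$, remove the leader. By the first application, $\widetilde V\le M\lambda/(1-\beta)$. Conditional on the whole record of the spell, the optimal policy's other licenses form a feasible policy for this economy. Hence

$$
V(M)\le R\lambda T\,E\beta^\sigma+E\widetilde V .
$$

Licensing only the leader until its spell ends is also feasible, so

$$
V(M)\ge R\lambda T+E[\beta^\tau\widetilde V].
$$

Combining the two inequalities gives

$$
R\lambda T\,(1-E\beta^\sigma)\le E[(1-\beta^\tau)\widetilde V]\le M\lambda T .
$$

Since $\Pr(\sigma=\infty)\le1-E\beta^\sigma$, this proves (i).

(II) For (ii), I first construct two-point economies with $\nu_0>R$ and all rival indices equal to one. In each, every loyal policy that maximizes (A.2) leaves the leader untested with probability at least some $P_0>P$.

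Suppose that $P<R^{-M/(M-1)}$. Take $M$ rivals with a common $q<R^{-1/(M-1)}$ such that $P_0=q^M>P$. Choose $\nu_0\in(R,q^{1-M})$, and write $\omega=1+qh$ and $\omega_0=\nu_0(1+q_0h)$.

Testing all the rivals at date 0, and the leader at date 1 if one of them fails, yields $M\omega+\beta(1-q^M)\omega_0$. Any other first action postpones a rival and yields at most $(M-1+\beta)\omega+\omega_0$. The former is strictly larger if

$$
1-\beta+\beta q>\nu_0(1+q_0h)(1-\beta+\beta q^M).
$$

This holds for $\beta$ close to one and then $q_0>0$ small. The leader is never tested when all the rivals are sound, which has probability $q^M$.

(III) Suppose instead that $P<1/(60R)$. Take $M-2$ *sure* rivals, with $q_i=1$, and $m$ *ordinary* rivals, with $q_i=q=1/(4R)$. Here $m$ is the even integer with $R-1<m\le R+1$, so that $1/6\le mq<1/2$. Put $f=1-q$, $\nu_0=R+1$ and, for the moment, $q_0=0$. The problem of maximizing (A.2) is well defined at these boundary values.

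I first show that every maximizer tests all the sure rivals at date 0. Let $V^\circ$ be the value of the reference policy that ignores the leader, tests the sure rivals first, and is regular among the rivals. Couple policies by matching the types of the ordinary rivals in order of testing. By (a) and (b), no loyal policy gives the rivals a larger discounted number of licenses than the reference policy, on any path. If a sure rival is postponed and all ordinary rivals are unsound, the shortfall is at least $1-m(1-\beta^m)$. A policy that postpones a sure rival therefore has value at most

$$
V^\circ+\nu_0-f^m[1-m(1-\beta^m)].
$$

Testing the leader and the sure rivals at date 0, and delaying the ordinary rivals' schedule by one period, yields at least

$$
V^\circ+\nu_0-m(1-\beta+\beta q).
$$

Since $f^m\ge1-mq>mq$, the second quantity is larger when $\beta$ is close to one.

Two slots remain. Consider a state in which both are free, the leader is untested, and an even number $m'\in[2,m]$ of ordinary rivals are untested. By (A.3), a policy that tests at most one of these rivals now does no better than the regular policy $\pi_1$ that starts with the leader and one rival. Let $\pi_2$ be the regular policy whose list starts with two rivals and then the leader. Writing $Z_n$ for the indicator that the $n$th rival is unsound, the two lists are

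$$
(1,Z_1,Z_2,Z_3,\dots)\qquad\text{and}\qquad(Z_1,Z_2,1,Z_3,\dots).
$$

Each policy obtains $2/(1-\beta)-EL+R\,E\beta^{t_0}$ from the two slots. By (b), $L$ is never larger under $\pi_2$. When the second rival is the only sound one, $L$ is smaller by $\beta^{m'-1}$, by (c) applied with two slots and $m'+1$ industries. Hence $\pi_2$ improves on $\pi_1$ by at least

$$
q(\beta f)^{m'-1}-R(1-\beta+\beta q^2).
$$

As $\beta\to1$, this tends to $q(f^{m'-1}-1/4)>0$.

For $\beta$ close to one, every maximizer therefore tests ordinary rivals in pairs until it finds a sound one or runs out of them. The leader is never tested if the first pair containing a sound rival contains two. This has probability

$$
q^2(1+f^2+\dots+f^{m-2})=\frac{q(1-f^m)}{2-q}>\frac{1-e^{-1/6}}{8R}>\frac1{60R}.
$$

Only finitely many strict comparisons were used. They persist when $q_0$, and $1-q_i$ for the sure rivals, are made small and positive. This gives the required $P_0>P$.

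(IV) In either construction, give the rivals a common payoff $g$ and the leader a payoff $g_0$. Choose them so large that $r_i<0$ and $g_i-\nu_i>M\nu_0/(1-\beta)$ for every $i$, and so that

$$
Mg+(1-P_0)q_0g_0<(1-P)q_0g_0. \tag{A.4}
$$

At a state with at most $M$ industries known to be sound, omitting one of them makes (A.1) negative, whereas loyal play makes it nonnegative. Licensing an industry known to be unsound is strictly worse than leaving the slot empty. The optimal policies are therefore the loyal maximizers of (A.2).

Now apply Lemma 1, letting $\delta\to0$ and $s/\delta\to0$. First observations have the same joint distribution as the two-point types. The leader is therefore never licensed with probability at least $P_0-o(1)$.

Whether the leader is ever licensed is independent of its first observation. On $\mathcal C$, it yields positive welfare only after a good first match. Since rewards are bounded,

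$$
\Lambda(M)\le Mg+(1-P_0)q_0g_0+o(1).
$$

With one slot, the index theorem says that an optimal policy selects an industry of highest index, so the leader is tested first. On $\mathcal C$, it is retained after a good first match, and no industry is licensed again after a bad first match. Hence $\Lambda(1)\ge q_0g_0-o(1)$. By (A.4), eventually $\Lambda(M)<(1-P)\Lambda(1)$.

Finally, the rivals' indices tend to one. On $\mathcal C$, the leader's first spell lasts one period after a bad first match and forever after a good one. Its lead therefore tends to $(r_0+q_0hg_0)/(1+q_0h)=\nu_0>R$. $\square$
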